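# The Price of Compromise under Heterogeneous Time Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that controls a Markov decision process for several principals must choose one strategy for all of them. Bahmani et al. [2026] showed how to maximise social welfare when each principal has her own discount factor. We ask how good that maximum is. If the principals want the same thing and differ only in patience, how much do they lose by having to share a strategy? We call the ratio between the sum of their individual optima and the optimal social welfare the *price of compromise*.

For $n$ principals whose interest rates lie within a factor $e^L$ of each other, and MDPs with $N$ states and non-negative rewards, the worst-case price is
$$\Theta\Big(\min\big\{n,\ 1+\sqrt{NL(L+1)}\big\}\Big),$$
provided that $N\ge 2\log^*L+3$. The upper bound is $2+\sqrt{NL(L+4)/8\pi}$, and a positional strategy that meets it can be computed in polynomial time. The lower bound holds against all strategies. For large populations, the two bounds are asymptotically within a factor of two. A lottery over positional strategies gives the same guarantee to every principal individually, without being told her discount factor. We also determine the largest factor by which memory can improve welfare in this setting.

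## 1 Introduction

Markov decision processes (MDPs) are the standard model of planning under uncertainty [Puterman, 1994]. Often the planner is a delegate, such as a trustee, a public authority or an AI system, and the consequences fall on several principals. Bahmani et al. [2026] model this by giving each principal a reward function and a discount factor. They study strategies that maximise *social welfare*, the sum of the discounted payoffs.

**Disagreement about Time Alone.** Bahmani et al. observe that conflict arises even when all principals receive the same rewards. In their opening example, two owners of a hotel disagree about an investment, and the welfare-optimal strategy is the first choice of neither. Their algorithm finds the best compromise, but it does not tell us whether a good one exists.

**The Price of Compromise.** We compare the optimal welfare with the total that the principals would obtain if each could run the system her own way. With $n$ principals and non-negative rewards, this ratio is at most $n$, since the agent can obey the principal with the most at stake. For unrelated rewards, nothing better holds in general. But patience is a single number, so one may hope for a bound that does not grow with the population.

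**Example 1 (Patience alone has a price).** Three owners share a stand of timber. It can be felled in period $0$, $1$ or $2$, yielding $1$, $10$ or $25$ per unit of ownership. The discounted payoffs per unit are as follows.

| Discount factor | Units owned | Period 0 | Period 1 | Period 2 |
|---|---|---|---|---|
| $4/5$ | 1 | 1 | 8 | **16** |
| $1/5$ | 8 | 1 | **2** | 1 |
| $1/20$ | 16 | **1** | 1/2 | 1/16 |

Each owner would obtain $16$ in total from her favourite date. The three dates give social welfare $25$, $32$ and $25$. The price of compromise is therefore $48/32=3/2$.

**Contributions.** Two parameters govern the answer. One is the number $N$ of states. The other is the logarithm $L$ of the ratio between the largest and the smallest interest rate, where discount factor $\lambda$ corresponds to interest rate $1/\lambda-1$.

We prove that the price of compromise is at most
$$U(N,L)=2+\sqrt{\frac{NL(L+4)}{8\pi}},$$
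whatever the number of principals, the number of actions, the transition probabilities and the size of the rewards. For example, if all rates lie between 1% and 10%, the price is at most $2+0.77\sqrt N$. Moreover, a single lottery gives every discount factor in the range at least a $1/U$ fraction of its own optimum. Neither result needs the discount factors to be well spaced.

We then prove that the bound has the right order in both parameters. For large $N$ and $NL$, its leading constant is exact against all strategies when $L\to0$. When $L\to\infty$, it is exact against stationary strategies and within $\sqrt e$ against all strategies. The last case is the delicate one. An agent with a clock can use the elapsed time to decide whom to serve, and the lower bound must limit what it gains by doing so.

Finally, we show that the clock can be worth a factor $\Theta(\min\{n,L\sqrt N\})$ for $L\ge1$, and no more. We also give tight bounds for equal stakes and for principals with several kinds of reward.

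**Related Work.** Sums of payoffs with different discount factors go back to Feinberg and Shwartz [1994]. They showed that optimal strategies can be taken eventually stationary, and that stationary strategies need not be near-optimal. Bahmani et al. [2026] give a polynomial-time algorithm for reasonably spaced discount factors and prove that optimising over stationary strategies is NP-hard. Jackson and Yariv [2015] and Pitis [2023] show that aggregating different time preferences conflicts with time consistency and with Markovian rewards, respectively. These works do not bound what the principals lose by acting together.

Neyman [2026] constructs strategies that are additively near-optimal for all time preferences in a small neighbourhood. We seek multiplicative guarantees over a wide range, where no strategy need be near-optimal for everyone. Such simultaneous guarantees have been studied for families of welfare functions [Goel and Meyerson, 2006], and Kim et al. [2025] cover such a family in MDPs by a portfolio of policies. We know of no earlier tight bound for a family of discount factors.

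Several ingredients of our proofs are classical. Lemma 2 is a two-point form of the theorem of Aldous and Shepp [1987] that the Erlang law is the least variable absorption time of a continuous-time chain with a given number of states. Lemma 3 is an energy estimate of the kind used for the magnitude of metric spaces [Leinster and Meckes, 2017]. Square-root bounds of this shape occur in the approximation of convex functions [Rote, 1992] and in universal coding [Rissanen, 1996]. Our hardest population imitates the gamma discounting of Weitzman [2001]. The view of shifting welfare weights as a Bayesian posterior appears in Critch and Russell [2017].

## 2 Preliminaries

An MDP has a finite set $S$ of $N$ states, an initial state, finitely many actions at each state, and a distribution over successors for each state–action pair. A *strategy* maps finite runs to distributions over actions. It is *stationary* if it depends only on the current state, and *positional* if it is also deterministic. A *lottery* draws a positional strategy at the start and then follows it. Every lottery is equivalent to a strategy.

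### 2.1 Aligned Principals

**Definition 1.** An *aligned instance* consists of an MDP, a reward function $r\ge0$ on state–action pairs, and principals $0,\dots,n-1$. Principal $i$ has a discount factor $\lambda_i\in(0,1)$ and a *stake* $w_i>0$, and she receives the rewards $w_i r$. Her *interest rate* is $x_i=1/\lambda_i-1$. The *spread* of the instance is $\ln(\max_i x_i/\min_i x_i)$.

This is the model of Bahmani et al. with proportional rewards. It is also what their identical-reward case becomes after principals with equal discount factors are merged. For a strategy $\sigma$ and a rate $x>0$, let
$$v_\sigma(x)=\mathbb E_\sigma\sum_{t\ge0}(1+x)^{-t}\,r(s_t,a_t),\qquad V(x)=\sup_\sigma v_\sigma(x).$$
For each $x$, a positional strategy attains $V(x)$ and can be computed in polynomial time [Puterman, 1994]. We assume that some positive reward is reachable, so that $V>0$. The *share* of principal $i$ under $\sigma$ is $v_\sigma(x_i)/V(x_i)$.

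### 2.2 The Price of Compromise

The social welfare of $\sigma$ is $\mathsf{SW}_\sigma=\sum_i w_iv_\sigma(x_i)$, and $\mathsf{SW}_*=\sup_\sigma \mathsf{SW}_\sigma$.

**Definition 2.** The *price of compromise* of an instance is
$$\mathsf{PoC}=\frac{\sum_i w_iV(x_i)}{\mathsf{SW}_*}.$$
We write $\Psi(n,N,L)$ for its supremum over aligned instances with at most $n$ principals, at most $N$ states and spread at most $L$. We define $\Psi_{\rm stat}$ in the same way, with the best welfare of a stationary strategy in the denominator.

Clearly $1\le\Psi\le\Psi_{\rm stat}$. In an instance with price $c$, no strategy gives every principal a share greater than $1/c$.

**Remark 1.** Our examples use real numbers. Welfare is continuous in the data, uniformly over strategies, so restricting to rational data leaves the suprema unchanged.

We will repeatedly use the following fact. If $f\ge0$ is unimodal on $\mathbb R$ and $h>0$, then
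$$\sum_{i\in\mathbb Z}f(y+ih)\le\max f+\frac1h\int f. \tag{1}$$
Indeed, each superlevel set of $f$ is an interval, and an interval of length $\ell$ contains at most $1+\ell/h$ of the points. We write $\log^*L$ for the least $k\ge0$ such that $k$ iterations of $\exp$, starting at $1$, reach at least $L$.

Section 3 proves the lower bounds, and Section 4 gives the algorithm and the matching upper bound. Section 5 examines the roles of memory, stakes and rewards.

## 3 Compromise Can Be Expensive

We give three lower bounds. The first is the relevant one for small spreads, and the other two for large spreads.

**Theorem 1.** *Let $n\ge2$, $L>0$ and $N=K+2\ge3$.*

*(a) Already for deterministic MDPs with at most two actions per state,*
$$\Psi(n,N,L)\ge e^{-L/(8K)}\Big(\frac1n+\sqrt{\frac{2\pi}{KL}}\Big)^{-1}.$$

*(b) Let $I_K=\int_{\mathbb R}\operatorname{sech}^K(y/2)\,dy$, which equals $(1+O(1/K))\sqrt{8\pi/K}$. Then*
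$$\Psi_{\rm stat}(n,N,L)\ge\Big(\frac1n+\frac{I_K}{L}\Big)^{-1}.$$

*(c) If $M=N-1-\log^*L\ge1$, then*
$$\Psi(n,N,L)\ge e^{-1/2-4/\sqrt M}\Big(\frac1n+\frac1L\sqrt{\frac{8\pi}{M}}\Big)^{-1}.$$

### 3.1 Choosing When to Stop

*Proof of Theorem 1(a).* We scale up Example 1. Fix $0<\ell<L$, and put $D=K/\ell$ and $z_i=\ell i/(n-1)$. Let $\lambda_i=\varepsilon e^{z_i}$. The spread tends to $\ell$ as $\varepsilon\to0$, so it is at most $L$ for small $\varepsilon$.

The states are $0,\dots,K$ and a sink, and the initial state is $0$. At state $k$ the agent may stop, which pays $\varepsilon^{-k}e^{-k^2/(2D)}$ and leads to the sink. If $k<K$, it may instead move to $k+1$ with no reward. Stopping at $k$ gives principal $i$, per unit stake,
$$e^{kz_i-k^2/(2D)}=e^{Dz_i^2/2}\,e^{-(k-Dz_i)^2/(2D)}.$$
The points $Dz_i$ lie in $[0,K]$ and are $K/(n-1)$ apart. Rounding $Dz_i$ to an integer shows that $V(x_i)\ge e^{Dz_i^2/2-1/(8D)}$. By (1), the shares from stopping at any given $k$ sum to at most
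$$e^{1/(8D)}\Big(1+(n-1)\frac{\sqrt{2\pi D}}{K}\Big).$$
Every strategy is a distribution over stopping times, so it obeys the same bound. Take $w_i=1/V(x_i)$. Then the numerator of the price is $n$, and welfare is the sum of the shares. Letting $\ell\to L$ gives the claim. ∎

### 3.2 Trading Speed against Risk

For large spreads we use a *chain* with exponents $\varphi_1,\dots,\varphi_K\in(0,1)$. It has stages $1,\dots,K$, a goal $K+1$ and a sink, and it starts at stage $1$. The only action at the goal pays $1$ and leads to the sink. There are no other rewards.

The principals have rates $x_i=\varepsilon e^{ih}$, where $h=L/(n-1)$ and $\varepsilon$ is small. At stage $m$ there is one action for each number $\delta=x_i(1-\varphi_m)/\varphi_m$. Action $\delta$

- stays at $m$ with probability $1-\delta$;
- advances to $m+1$ with probability $c\,\delta^{1-\varphi_m}$;
- falls into the sink with the remaining probability.

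We take $\varepsilon$ small enough that every $\delta$ is below $1$, and let $c$ be the smallest $\delta$ in use. Then $c\,\delta^{1-\varphi_m}\le\delta$, so the probabilities are valid. A larger $\delta$ leaves the stage sooner but is more likely to end in the sink.

The positional strategy $(\delta_1,\dots,\delta_K)$ has payoff $\prod_m c\,\delta_m^{1-\varphi_m}/(x+\delta_m)$ at rate $x$. Put $\gamma(\varphi)=\varphi^\varphi(1-\varphi)^{1-\varphi}$. The weighted AM–GM inequality gives
$$\delta^{1-\varphi}\le\gamma(\varphi)\,x^{-\varphi}(x+\delta)\qquad(x,\delta>0), \tag{2}$$
with equality when $\delta=x(1-\varphi)/\varphi$. Hence
$$V(x_i)=C\,x_i^{-\sum_m\varphi_m},\qquad\text{where } C=\prod_m c\,\gamma(\varphi_m). \tag{3}$$

*Proof of Theorem 1(b).* Take every $\varphi_m=1/2$ and $w_i=1/V(x_i)$. Consider a stationary strategy, and let $\bar\delta_m$ be its mean action at stage $m$. It stays at $m$ with probability $1-\bar\delta_m$. By concavity, it advances with probability at most $c\sqrt{\bar\delta_m}$. By (3) and AM–GM, the share of principal $i$ is at most
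$$\prod_{m=1}^K\frac{2\sqrt{x_i\bar\delta_m}}{x_i+\bar\delta_m}\le\frac1K\sum_{m=1}^K\operatorname{sech}^K\Big(\frac{\ln x_i-\ln\bar\delta_m}{2}\Big).$$
Summing over $i$ and using (1),
$$\text{the shares sum to at most }1+I_K/h. \tag{4}$$
This gives the bound. The estimate for $I_K$ follows from $I_K=2\sqrt\pi\,\Gamma(K/2)/\Gamma((K+1)/2)$. ∎

### 3.3 Strategies with Memory

The preceding argument does not cover an agent with a clock. After a long delay, only patient principals still care about the outcome, and the agent can adapt to them. We limit this advantage by making the early exponents small, so that the first decisions are taken while the elapsed time still says little.

Choose $0<J_0<J_1<\dots<J_K=J$ with all increments below $1$, and set $\varphi_m=J_m-J_{m-1}$. Let $T$ be the time at which the goal is reached, with $T=\infty$ if it never is.

**Lemma 1.** *For every strategy and every $t_0>0$,*
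$$\mathbb E\,(T+t_0)^{-J}\le C\,t_0^{-J_0}\prod_{m=1}^KJ_{m-1}^{-\varphi_m}.$$

*Proof.* Put $B_{K+1}=1$ and $B_m=c\,\gamma(\varphi_m)J_{m-1}^{-\varphi_m}B_{m+1}$. At time $t$, assign the potential $B_m(t+t_0)^{-J_{m-1}}$ to state $m\le K+1$, and the potential $0$ to the sink.

Suppose that action $\delta$ is played at stage $m\le K$ at time $t$. Write $\tau=t+t_0+1$, and apply (2) with $x=J_{m-1}/\tau$. The expected next potential is
$$\begin{aligned}
(1-\delta)B_m\tau^{-J_{m-1}}+c\,\delta^{1-\varphi_m}B_{m+1}\tau^{-J_m}
&\le B_m\tau^{-J_{m-1}}\Big(1-\delta+\frac{J_{m-1}}{\tau}+\delta\Big)\\
&\le B_m(\tau-1)^{-J_{m-1}}.
\end{aligned}$$
The last step is Bernoulli's inequality. Thus the potential, stopped at time $T$, is a non-negative supermartingale. It starts at $B_1t_0^{-J_0}$ and equals $(T+t_0)^{-J}$ on arrival at the goal. Fatou's lemma completes the proof. ∎

*Proof of Theorem 1(c).* **The stakes.** Let $\bar x=\varepsilon e^L$ be the largest rate. Put
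$$t_0=J_0/\bar x,\qquad \eta=1/(1+\bar x),\qquad w_i=x_i^J\lambda_i^{t_0}.$$
We have $e^{-x_i}\le\lambda_i\le e^{-\eta x_i}$. By (3),
$$\sum_iw_iV(x_i)=C\sum_ix_i^{J_0}\lambda_i^{t_0}\ge nC\,t_0^{-J_0}(J_0/e)^{J_0}e^{-J_0L}. \tag{5}$$

The function $y\mapsto\exp(Jy-e^y)$ is unimodal, with maximum $(J/e)^J$ and integral $\Gamma(J)$. So (1) shows that every strategy $\sigma$ satisfies
$$\mathsf{SW}_\sigma\le\mathbb E\sum_ix_i^Je^{-\eta x_i(T+t_0)}\le\eta^{-J}\Big((J/e)^J+\frac{\Gamma(J)}h\Big)\,\mathbb E\,(T+t_0)^{-J}. \tag{6}$$
Define
$$g=\frac{\Gamma(J)}{(J/e)^J},\qquad E=\sum_{m=1}^K\int_{J_{m-1}}^{J_m}\ln\frac{u}{J_{m-1}}\,du .$$
Evaluating the integrals gives $e^{E}=(J/e)^J(J_0/e)^{-J_0}\prod_mJ_{m-1}^{-\varphi_m}$. Combine (5), (6) and Lemma 1, and let $\varepsilon\to0$, so that $\eta\to1$. This yields
$$\Psi(n,N,L)\ge e^{-E-J_0L}\Big(\frac1n+\frac gL\Big)^{-1}. \tag{7}$$

**The exponents.** Let $k=\log^*L$, $a_0=2\sqrt M$ and $a_{j+1}=a_je^{a_j/2}$. Take $J_0<\dots<J_K$ to be the sequence
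$$a_k^{-2}<\dots<a_1^{-2}<a_0^{-2}=\frac{1}{4M}<\frac{2^2}{4M}<\dots<\frac{M^2}{4M}.$$
It has $k+M=K+1$ terms. All increments are below $1/2$, and $J=M/4$.

Since $a_j\ge2$, we have $a_{j+1}\ge2a_j$ and $a_{j+1}/2\ge e^{a_j/2}$. The second inequality gives $a_k\ge L$. Therefore $J_0L\le 1/a_k\le1/(2\sqrt M)$.

The step from $a_{j+1}^{-2}$ to $a_j^{-2}$ contributes at most $a_j^{-2}\ln(a_{j+1}^2/a_j^2)=1/a_j$ to $E$. These steps together contribute at most $1/\sqrt M$.

For the remaining steps, use $\ln(u/J_{m-1})\le u/J_{m-1}-1$. Each such step then contributes at most $\varphi_m^2/(2J_{m-1})$, and their total is at most
$$\frac1{8M}\sum_{j=1}^{M-1}\Big(2+\frac1j\Big)^2\le\frac{4M+8\sqrt M+2}{8M}\le\frac12+\frac{5}{4\sqrt M}.$$

Finally, Stirling's bound gives $g\le\sqrt{2\pi/J}\,e^{1/(12J)}=\sqrt{8\pi/M}\,e^{1/(3M)}$. The error terms in the exponent sum to less than $4/\sqrt M$, so (7) proves the claim. ∎

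## 4 Computing a Good Compromise

We now show that it suffices to obey one well-chosen principal. The analysis has two steps. We first bound how quickly the payoff of a stationary strategy can change with the interest rate. We then use this bound to place the principals on a short line segment, so that nearby principals have compatible favourite strategies.

**Algorithm 1** (Compute a compromise)

1. For each principal $j$, compute a positional strategy $\sigma_j$ that attains $V(x_j)$.
2. Compute the shares $a_{ij}=v_{\sigma_j}(x_i)/V(x_i)$.
3. Return the strategy $\sigma_j$ with the highest social welfare.
4. Also return a lottery $q$ over the $\sigma_j$ that maximises $\min_i\sum_jq_ja_{ij}$.

On rational input, the algorithm solves $n$ ordinary MDPs, $n^2$ linear systems and one linear program. It therefore runs in polynomial time.

### 4.1 Sensitivity to the Interest Rate

It is convenient to work with $u_\sigma(x)=v_\sigma(x)/(1+x)$. This rescaling does not change shares.

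**Lemma 2.** *For every stationary strategy $\sigma$ and every $x>0$, there is $\beta\in[0,1]$ such that*
$$u_\sigma(xe^y)\ge u_\sigma(x)\exp\Big(-N\beta y-\frac{Ny^2}8\Big)\qquad\text{for all }y\in\mathbb R.$$

*Proof.* Let $P$ and $r$ be the transition matrix and the reward vector under $\sigma$. For $s\in B\subseteq S$, let $P_B$ be the restriction of $P$ to $B$, and put
$$u_{B,s}(x)=\sum_{t\ge0}(1+x)^{-t-1}(P_B^tr)(s).$$
Let $f_t$ be the probability that the chain, started at $s$, first returns to $s$ at time $t$ without having left $B$. The renewal equation gives
$$\sum_{t\ge0}(1+x)^{-t-1}P_B^t(s,s)=\frac1{\psi_{B,s}(x)},\qquad\psi_{B,s}(x)=1+x-\sum_{t\ge1}f_t\,(1+x)^{1-t}.$$
The function $\psi_{B,s}$ is positive, differentiable, non-decreasing and concave on $(0,\infty)$. Splitting each path at its last visit to $s$ gives
$$u_{B,s}=\frac1{\psi_{B,s}}\Big(r(s)+\sum_{s'\in B\setminus\{s\}}P(s,s')\,u_{B\setminus\{s\},s'}\Big).$$
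By induction on $|B|$, we obtain a finite expansion
$$u_\sigma=\sum_\alpha\frac{c_\alpha}{\psi_{\alpha,1}\cdots\psi_{\alpha,N}},\qquad c_\alpha\ge0,$$
in which every factor has the four properties just listed. Products with fewer than $N$ factors are padded with the constant $1$.

For a factor $\psi$, put $b=x\psi'(x)/\psi(x)$. Monotonicity gives $b\ge0$. The tangent to $\psi$ at $x$ lies above $\psi$, so it is non-negative at $0$, which gives $b\le1$. Concavity and Hoeffding's lemma now yield
$$\frac{\psi(xe^y)}{\psi(x)}\le1-b+be^y\le\exp\Big(by+\frac{y^2}8\Big).$$

The claim is trivial if $u_\sigma(x)=0$. Otherwise, let $\omega_\alpha$ be the fraction of $u_\sigma(x)$ contributed by term $\alpha$. Then
$$\frac{u_\sigma(xe^y)}{u_\sigma(x)}\ge e^{-Ny^2/8}\sum_\alpha\omega_\alpha\exp\Big(-y\sum_mb_{\alpha,m}\Big).$$
Jensen's inequality finishes the proof, with $\beta=\frac1N\sum_\alpha\omega_\alpha\sum_mb_{\alpha,m}$. ∎

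### 4.2 Placing the Principals on a Line

**Lemma 3.** *Every probability measure $\mu$ on an interval of length $\Lambda$ satisfies*
$$\iint e^{-(z-z')^2/2}\,d\mu(z)\,d\mu(z')\ge\Big(2+\frac\Lambda{\sqrt{2\pi}}\Big)^{-1}.$$

*Proof.* Let the interval be $[0,\Lambda]$. The Gaussian kernel is positive definite, so it defines a positive semidefinite form $\langle\cdot,\cdot\rangle$ on finite signed measures. Let $\nu$ have density $1/\sqrt{2\pi}$ on $[0,\Lambda]$, together with an atom of mass $1/2$ at each endpoint.

The standard normal tail satisfies $Q(z)\le\frac12e^{-z^2/2}$ for $z\ge0$. Hence, for $z\in[0,\Lambda]$,
$$\int e^{-(z-z')^2/2}d\nu(z')=1-Q(z)-Q(\Lambda-z)+\tfrac12e^{-z^2/2}+\tfrac12e^{-(\Lambda-z)^2/2}\ge1.$$
So $\langle\mu,\nu\rangle\ge1$. In $\langle\nu,\nu\rangle$, the continuous part contributes at most $\Lambda/\sqrt{2\pi}$, the cross terms at most $1$, and the atoms at most $1$. The claim follows from the Cauchy–Schwarz inequality. ∎

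**Lemma 4.** *If the spread is at most $L$, then every distribution $\mu$ over the principals satisfies*
$$\sum_{i,j}\mu_i\mu_ja_{ij}\ge\frac1{\min\{n,U(N,L)\}}.$$

*Proof.* The diagonal terms alone give $\sum_i\mu_i^2\ge1/n$. For the other bound, we may assume $L>0$. Put $y_i=\ln x_i$, and let $\beta_i$ be given by Lemma 2 for $\sigma_i$ at $x_i$. Set $p_i=N(y_i/4-\beta_i)$. Applying Lemma 2 twice,
$$a_{ij}a_{ji}=\frac{u_{\sigma_j}(x_i)}{u_{\sigma_j}(x_j)}\cdot\frac{u_{\sigma_i}(x_j)}{u_{\sigma_i}(x_i)}\ge\exp\big(-(y_i-y_j)(p_i-p_j)\big).$$

The $y_i$ lie in an interval of length $L$, and the $p_i$ lie in an interval of length $A=N(L+4)/4$. Define
$$z_i=\tfrac12\Big(y_i\sqrt{A/L}+p_i\sqrt{L/A}\Big).$$
The $z_i$ lie in an interval of length $\sqrt{AL}$. Since $(a+b)^2\ge4ab$ for all real $a,b$, we have $(z_i-z_j)^2\ge(y_i-y_j)(p_i-p_j)$. Consequently,
$$\frac{a_{ij}+a_{ji}}2\ge\sqrt{a_{ij}a_{ji}}\ge e^{-(z_i-z_j)^2/2}.$$
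Apply Lemma 3, noting that $2+\sqrt{AL/2\pi}=U(N,L)$. ∎

### 4.3 Guarantees

**Theorem 2.** *Consider an aligned instance with $n$ principals, $N$ states and spread at most $L$, and let $\rho=\min\{n,U(N,L)\}$.*

*(a) The positional strategy returned by Algorithm 1 has welfare at least $\frac1\rho\sum_iw_iV(x_i)$.*

*(b) The lottery returned by Algorithm 1 gives every principal a share of at least $1/\rho$.*

*(c) For every $\underline x>0$, there is a single lottery whose payoff is at least $V(x)/U(N,L)$ for all $x\in[\underline x,e^L\underline x]$.*

*Proof.* By Lemma 4, for every distribution $\mu$ there is some $j$ with $\sum_i\mu_ia_{ij}\ge1/\rho$. Taking $\mu_i$ proportional to $w_iV(x_i)$ proves (a). The minimax theorem for the matrix $(a_{ij})$ proves (b).

For (c), the lotteries form a compact simplex. Each rate $x$ imposes a closed constraint on this simplex. By (b), any finitely many of the constraints can be satisfied together. Hence all of them can. ∎

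The lottery in (c) depends only on the MDP, its rewards and the range of rates. The agent need not ask the principals how patient they are, so they have no opportunity to misreport.

Combining the upper and lower bounds gives our main result.

**Theorem 3.** *For all $n\ge2$, $L>0$ and $N\ge2\log^*L+3$,*
$$\Psi(n,N,L)=\Theta\Big(\min\big\{n,\ 1+\sqrt{NL(L+1)}\big\}\Big),$$
*with absolute implied constants, and the same holds for $\Psi_{\rm stat}$.*

*Now leave the number of principals unrestricted, and let $N\to\infty$ and $NL\to\infty$ with $\log^*L=o(N)$. Then:*

1. *$(1+e)^{-1/2}-o(1)\le\Psi/U\le1$;*
2. *if $L\to0$, then $\Psi/U\to1$;*
3. *if $L\to\infty$, then $\Psi/U\ge e^{-1/2}-o(1)$ and $\Psi_{\rm stat}/U\to1$.*

*Proof.* Theorem 2(a) gives $\Psi\le\Psi_{\rm stat}\le\min\{n,U\}$. For $L\le1$, the matching lower bound follows from Theorem 1(a) and $\Psi\ge1$. For $L>1$, it follows from Theorem 1(c), since $M\ge N/2$.

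For the asymptotic claims, put $X=\sqrt{NL/2\pi}$ and $Y=L\sqrt{N/8\pi e}$, so that $(U-2)^2=X^2+eY^2$. Theorem 1(c) gives $\Psi\ge(1-o(1))Y$. If $X\ge Y$, then $L\le4e$, and Theorem 1(a) gives $\Psi\ge(1-o(1))X$. Thus $\Psi\ge(1-o(1))\max\{X,Y\}$, which proves claim 1.

If $L\to0$, then $U\sim X$, which proves claim 2. If $L\to\infty$, then $U\sim\sqrt e\,Y$. Claim 3 then follows from parts (b) and (c) of Theorem 1. ∎

## 5 Memory, Stakes and Rewards

We address three further questions: **(Q1)** how much memory can help, **(Q2)** what changes when all stakes are equal, and **(Q3)** what remains when the principals want different things.

**Q1: The value of memory.** Theorem 3 says that memory improves the worst-case price by at most a constant factor. On a particular instance it can do much more.

**Theorem 4.** *Let $n\ge2$, $N\ge34$ and $L\ge1$. Over aligned instances with these parameters, the supremum of the ratio between $\mathsf{SW}_*$ and the best stationary welfare is $\Theta(\min\{n,L\sqrt N\})$. The lower bound holds on instances with $\mathsf{PoC}\le4/3$.*

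*Proof.* The upper bound follows from Theorem 2(a).

For the lower bound, let $K=\lfloor(N-2)/2\rfloor\ge16$, $\theta=2/\sqrt K$ and $h=3\theta$. Take $n'=\min\{n,1+\lfloor L/h\rfloor\}$ principals with rates $x_i=\varepsilon e^{ih}$. Build the $K$-stage chain for these rates, with all exponents $1/2$. Before it, place $K$ *waiting states*. Each has a single action, which advances with probability $\zeta$ and otherwise stays. Let $w_i=1/V(x_i)$.

The waiting states multiply $V(x_i)$ and principal $i$'s payoff from any stationary strategy by the same factor. So (4) still applies, and stationary welfare is at most $1+I_K/h=O(1)$.

Let $T_0$ be the total waiting time. Define a probability law by
$$\mathbb P_i(T_0=t)=\frac{\lambda_i^t\,\mathbb P(T_0=t)}{\mathbb E\,\lambda_i^{T_0}}.$$
Under $\mathbb P_i$, the time $T_0$ is a sum of $K$ independent geometric variables with parameter $q_i=1-\lambda_i(1-\zeta)$. It has mean $K/q_i$ and variance at most $K/q_i^2$. By Chebyshev's inequality, it lies in the window
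$$W_i=\big[(1-\theta)K/q_i,\ (1+\theta)K/q_i\big]$$
with $\mathbb P_i$-probability at least $3/4$.

As $\varepsilon\to0$ and $\zeta/\varepsilon\to0$, we have $q_{i+1}/q_i\to e^{3\theta}$. This exceeds $(1+\theta)/(1-\theta)$, because $\theta\le1/2$. Hence the windows are disjoint for suitable $\varepsilon$ and $\zeta$.

Let the agent follow $\sigma_i$ whenever $T_0\in W_i$. The share of principal $i$ is then at least $\mathbb P_i(T_0\in W_i)\ge3/4$. Thus $\mathsf{SW}_*\ge3n'/4$, and $n'=\Omega(\min\{n,L\sqrt N\})$. ∎

A random delay, with no decisions and no rewards, has removed all but a constant factor of the conflict. Each principal's payoff comes mostly from her own range of waiting times, so the agent can serve each of them on different runs.

**Q2: Equal stakes.** Rational stakes can be simulated by repeating principals. For unrestricted $n$, the bounds of Theorem 3 therefore hold for literally identical rewards. Only the dependence on $n$ changes.

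**Proposition 1.** *Over all instances with $n$ principals of equal stake, the supremum of $\mathsf{PoC}$ is the harmonic number $H_n$.*

*Proof.* Let all stakes be $1$, and order the principals so that $\lambda_0\ge\lambda_1\ge\cdots$. Since $r\ge0$, the strategy $\sigma_j$ gives at least $V(x_j)$ to each of the principals $0,\dots,j$. So $V(x_j)\le\mathsf{SW}_*/(j+1)$, and summing over $j$ gives $\mathsf{PoC}\le H_n$.

For tightness, take a large integer $Z$ and a stopping MDP as in Section 3.1. Stopping at time $t_j=Z^{2(n-j)}$ pays $1/(j+1)$, for $0\le j<n$, and stopping at any other time pays nothing. Let $\lambda_i=1-Z^{-2(n-i)-1}$. As $Z\to\infty$, the factor $\lambda_i^{t_j}$ tends to $1$ if $i\le j$ and to $0$ otherwise. Hence $\mathsf{SW}_*\to1$ and $V(x_i)\to1/(i+1)$. ∎

**Q3: Different rewards.** Say that an instance has *$k$ kinds of reward* if principal $i$ receives $\sum_{l=1}^kw_{il}r_l$, where all $w_{il}$ and $r_l$ are non-negative. Every instance of Bahmani et al.'s model with non-negative rewards has this form, with $k$ at most the number of state–action pairs. The price is again the sum of the individual optima divided by $\mathsf{SW}_*$.

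**Proposition 2.** *With $k$ kinds of reward and any number of principals, the worst-case price lies between $k\sup_n\Psi(n,N,L)$ and $k\,U(N,L)$.*

*Proof.* Let $V_l$ be the optimal value for the reward $r_l$. The individual optima sum to at most $\sum_l\sum_iw_{il}V_l(x_i)$. Apply Theorem 2(a) to the kind $l$ with the largest inner sum. The other kinds can only add to the welfare of the resulting strategy, which proves the upper bound.

For the lower bound, take an aligned instance and make $k$ copies of its population and of each action. Let the $l$-th copy of an action reward only the $l$-th population. This leaves $\mathsf{SW}_*$ unchanged and multiplies the sum of the individual optima by $k$. ∎

## 6 Conclusion

Principals who differ only in patience can still lose much by sharing a strategy. In a large population with a wide range of rates, the worst-case loss is of order $\sqrt N$ times the logarithm of the ratio between the extreme interest rates. A positional strategy achieves this bound. Memory can reduce the price to a constant on some instances, but it does not change the order of the worst case.

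Three questions remain open. For large spreads, the leading constant for arbitrary strategies is determined only up to $\sqrt e$. The order of growth is not settled when $N$ is below about $\log^*L$. Finally, our large-spread examples use one action per principal at each stage, and we have not determined the price when the number of actions is bounded.
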